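\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{On Subagging Arbitrary Classifiers:\\ the Nearest Neighbor Rule Is the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a learning algorithm errs at a test point with probability $p$. We fit it on $M$ random subsamples, each holding a fraction $\alpha$ of the data, and take a majority vote. We determine the worst-case error of this vote over all algorithms and distributions, up to a factor depending only on $\alpha$. Our analysis shows that (1) the worst case is the nearest neighbor rule under label noise, (2) a large committee turns the error $p$ into $p^{k}$, where $k=\lceil \ln 2/\ln\frac1{1-\alpha}\rceil$, and (3) for $\alpha<1/2$, reaching this order takes a number of random subsamples of order $\ln(1/p)$, whatever the sample size. The proof gives the sharp small-mean exponent in Hoeffding's inequality for U-statistics of large order, at all levels up to one half. It has two ingredients. One reduces an arbitrary kernel to a linear one. The other is the product-measure form of the Erd\H{o}s matching conjecture, which we prove for every matching number at all densities up to one half.
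\end{abstract}

\noindent\textbf{Keywords:} Subagging $\cdot$ Majority vote $\cdot$ Incomplete U-statistic $\cdot$ Generalization error bound $\cdot$ Erd\H{o}s matching conjecture

\section{Introduction}

Bagging \citep{breiman} refits a learning algorithm on resampled data and lets the fits vote. Subagging \citep{by} does the same with subsamples drawn without replacement. The usual justification is that averaging reduces variance. For squared loss this can be made precise for every base learner, through the variance formula for U-statistics. In classification the relevant quantity is the probability that half of the fits are wrong together. This is a tail probability, and the fits are strongly dependent because they share much of their data.

\citet{qh} meet this problem in their analysis of SBPMT, a subagged committee of boosted probit model trees. One member of that committee is already too complicated to analyze directly. They therefore treat the vote as an incomplete U-statistic and seek a bound in terms of the error of one member, the subagging ratio $\alpha$ and the committee size $M$. Their bound also contains three unknown functionals of the base learner, and it asks for $M>\ln^2 n$. Neither the bound nor their simulation identifies the effect of $\alpha$.

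This leaves a basic question. \emph{If we know only the error probability of one member, how small must the error of the committee be?} The test point has to be fixed here. A learner that ignores its data gains nothing from voting, so an error averaged over test points guarantees no gain. We integrate over the test point afterwards.

We answer the question up to a constant factor. Let $u_j\approx1-(1-\alpha)^j$ be the probability that a subsample contains at least one of $j$ given observations, and let
\begin{equation}\label{eq:k}
k=k(\alpha)=\min\{j\ge1:(1-\alpha)^j\le 1/2\}.
\end{equation}
If one member errs with probability $p$, the worst-case error of the committee has the order of
\begin{equation}\label{eq:Phi}
\Phi_M(p)=\max_{1\le j\le k}\;p^j\,P\big(\Bin(M,u_j)\ge M/2\big).
\end{equation}
The constants depend on $\alpha$ alone. The $j$-th term describes one way for the subagged nearest neighbor rule to fail: the $j$ nearest neighbors are mislabeled, and half of the subsamples contain one of them. Our theorem says that no learner can make its subsample fits fail together more often than this, apart from a constant factor.

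Section 2 reviews earlier work. Section 3 describes the committee and gives the lower bound. Section 4 contains the upper bounds and their consequences. Section 5 illustrates what they say about tuning, and Section 6 lists limitations and open questions. The longer proofs are in the appendices.

\section{Related works for subagged votes and matchings}

\citet{hoeffding} showed that a U-statistic of order $m$, with kernel in $[0,1]$ and mean $p$, satisfies
\begin{equation}\label{eq:hoeffding}
P(U\ge t)\le\exp\big(-\lfloor n/m\rfloor\,\mathrm{kl}(t\|p)\big),\qquad t>p,
\end{equation}
where kl is the Bernoulli relative entropy. As $p\to0$ this has order $p^{t\lfloor n/m\rfloor}$. The proof writes $U$ as an average over partitions of the sample into disjoint blocks, so it cannot detect any benefit of overlap. \citet{qian} build their tail bounds for subsampled ensembles on this representation. The inequalities of \citet{finner} and \citet{readk} give the exponent $tn/m$. \citet{maurer} treats incomplete U-statistics under further information on the kernel, and this is the inequality used by \citet{qh}.

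Stability selection \citep{mb,ss} uses a pair of disjoint half-samples to obtain $P(U\ge t)\le p^2/(2t-1)$ for $t>1/2$. That bound is the closest precursor of ours. Other general results on bagging concern stability \citep{soloff} and the sample complexity of consistent learners in realizable problems \citep{larsen}. The bagged nearest neighbor rule is well understood \citep{hs,bdl}. In particular, \citet{hs} found that bagging affects this rule asymptotically only for resample sizes below $n/2$ without replacement, or below $n\ln2$ with replacement. We show that below these same thresholds every learner gains a power of $p$.

Our proof leads to a question of \citet{erdos}: how large can a family of $m$-subsets of $[n]$ be if it has no $s+1$ pairwise disjoint members? Unless $n$ is close to $sm$, the conjectured optimum consists of all sets meeting $s$ fixed points. \citet{frankl} proved this for $n\ge(2s+1)m-s$, and \citet{fk} for $n\ge\frac53sm-\frac23s$ and large $s$. For large $s$ and $m$ these ranges reach densities of about $0.39$ and $0.45$. Recent progress \citep{clz,csw} goes through the connection between fractional matchings and tails of nonnegative sums \citep{alon}, and \citet{ling} has proved Samuels' conjecture on such tails. A majority vote requires density $1/2$, every value of $s$, and $m$ proportional to $n$. We know of no earlier result covering this range.

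\section{Subagging an arbitrary classifier}

\subsection{The committee}

Let $W_i=(X_i,Y_i)$, $i\in[n]$, be i.i.d.\ observations, and fix $\alpha\in(0,1)$. We allow two resampling schemes:
\begin{itemize}
\item \emph{subagging}: draw $m=\lceil\alpha n\rceil$ indices without replacement;
\item \emph{bagging}: draw $m=\lceil n\ln\frac1{1-\alpha}\rceil$ indices with replacement.
\end{itemize}
Both retain about $\alpha n$ distinct observations. Breiman's bagging is the second scheme with $\alpha=1-1/e$. The base learner is any measurable algorithm, possibly randomized. With AdaBoost over probit model trees as the base learner, Algorithm \ref{alg} is SBPMT.

\begin{algorithm}[H]
\KwIn{data $W_1,\dots,W_n$; ratio $\alpha$; committee size $M$; a base learner.}
\For{$l=1,\dots,M$}{
(a) Draw a fresh resample\;
(b) Fit the base learner to it, with fresh randomness, and call the result $f_l$\;}
\KwResult{$F_M(x)=1$ if $\sum_l f_l(x)>0$, and $F_M(x)=-1$ otherwise.}
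\caption{The subagged committee}\label{alg}
\end{algorithm}

Fix a test point $x$ and a target label $y$, such as the Bayes label at $x$. Put
\[
U=P\big(f_1(x)\ne y\mid W_1,\dots,W_n\big),\qquad p=E[U],\qquad B_M(u)=P(\Bin(M,u)\ge M/2).
\]
Under subagging, $p$ is the error probability of the base learner trained on $m$ observations. The probability that at least half of the members are wrong is
\[
\err_M=E[B_M(U)].
\]
It bounds $P(F_M(x)\ne y)$, with equality when $y=1$. The complete committee is denoted by $M=\infty$, with $B_\infty(u)=I(u\ge1/2)$.

\subsection{The nearest neighbor rule as base learner}\label{sec:nn}

Let $X$ be uniform on $[0,1]^d$. Let $Y$ be independent of $X$, with $P(Y=-1)=p$, and take $y=1$. The nearest neighbor rule then errs with probability $p$ at every $x$.

With probability $p^j$, the $j$ observations closest to $x$ all have label $-1$. Every resample containing one of them then predicts $-1$. Hence
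\begin{equation}\label{eq:nn}
P(U\ge u_j)\ge p^j\quad(1\le j\le n),\qquad\text{and so}\qquad \err_M\ge\Phi_M(p)
\end{equation}
for every $M$ and every $n\ge k$.

\subsection{Multi-class version}

A plurality vote can miss the target label only if at least half of the members miss it. Likewise, the median of real-valued fits can leave an interval only if at least half of the fits leave it. Our upper bounds on $\err_M$ therefore apply to multi-class voting and to median aggregation without change.

\section{Theoretical analysis of subagging}

\subsection{Setup and notation}

Let $S$ be the set of distinct indices in a resample, and let $\pi$ be its law. We can write
\[
U=\sum_{S}\pi(S)h_S,
\]
where $h_S\in[0,1]$ is a function of $(W_i)_{i\in S}$. This is all that we use about the learner. Every U-statistic with kernel in $[0,1]$ has this form.

Put $u_j=P(S\cap[j]\ne\emptyset)$ and $a=u_1$. Under both schemes,
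\[
u_j\ge1-(1-\alpha)^j,\qquad u_j\to1-(1-\alpha)^j\quad(n\to\infty).
\]
Given its size, $S$ is uniform. The indicators $I(i\in S)$ are negatively associated \citep{jp}. Writing $w(S)=\sum_{i\in S}w_i$, this gives
\begin{equation}\label{eq:na}
E\big[e^{w(S)}\big]\le\prod_i(1-a+ae^{w_i})\le\exp\Big(a\sum_i(e^{w_i}-1)\Big)
\end{equation}
whenever the $w_i$ are all nonnegative or all nonpositive.

A family of subsets of $[n]$ is \emph{increasing} if it is closed under taking supersets. We write $\mu_\alpha$ for the law of the set that contains each index independently with probability $\alpha$. Finally, let
\[
\alpha_j=1-2^{-1/j},\qquad \varepsilon_j=2P(N_j<|S|),
\]
where $N_j\sim\Bin(n,\alpha_j)$ is independent of $S$. Note that $j<k(\alpha)$ exactly when $\alpha<\alpha_j$. In that case $\varepsilon_j$ is exponentially small in $n$, by \eqref{eq:na} and Chernoff's bound.

\subsection{Tail bound for the vote}

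The first lemma turns a bound for linear functions of $S$ into a bound for every kernel. It loses no factor depending on $n$ and no power of $\ln(1/p)$.

\begin{lemma}\label{lem:linear}
Let $\beta>a$. Suppose that $P\big(w(S)>\beta w([n])\big)\le u$ for every $w\in[0,\infty)^n$. Then for $0<g\le1$,
\[
P(U\ge u+g)\le\big(p\,g^{-c}\big)^{1/\beta},\qquad c=1+\frac{4\beta}{\beta-a}.
\]
\end{lemma}

For $\beta=1/(j+1)$, no $j+1$ of the sets with $w(S)>\beta w([n])$ are pairwise disjoint. So we need a theorem about matchings.

\begin{theorem}[Matchings at density one half]\label{thm:matching}
Let $s\ge1$, and let $\mathcal F_1,\dots,\mathcal F_{s+1}$ be increasing families of subsets of $[n]$. If $\mu_{\alpha_s}(\mathcal F_i)>1/2$ for every $i$, then there are pairwise disjoint sets $S_i\in\mathcal F_i$.
\end{theorem}

\begin{remark}
The sets meeting $s$ fixed points have measure exactly $1/2$, so the theorem is sharp. For a decreasing family $\mathcal A$, the ratio $\ln\mu_\alpha(\mathcal A)/\ln(1-\alpha)$ is nondecreasing in $\alpha$ \citep[Theorem 2.38]{grimmett}. Hence for every $\alpha\le\alpha_s$ the same conclusion follows from $\mu_\alpha(\mathcal F_i)>1-(1-\alpha)^s$. This is the product-measure form of the matching conjecture, and of its version for several families \citep{hls}, at all densities up to $1/2$.
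\end{remark}

\begin{lemma}\label{lem:transfer}
For $1\le j\le n$ and $w\in[0,\infty)^n$,
\[
P\Big(w(S)>\frac{w([n])}{j+1}\Big)\le u_j+\varepsilon_j .
\]
\end{lemma}

\begin{theorem}[Tail bound]\label{thm:tail}
Let $j\ge1$ satisfy $(j+1)a<1$. For every kernel and every $0<g\le1$,
\[
P(U\ge u_j+\varepsilon_j+g)\le\big(p\,g^{-c_j}\big)^{j+1},\qquad c_j=1+\frac4{1-(j+1)a}.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:linear} with $\beta=1/(j+1)$. Its hypothesis is Lemma \ref{lem:transfer}.
\end{proof}

By \eqref{eq:nn}, the level $u_j$ can be reached with probability $p^j$. Theorem \ref{thm:tail} says that for $j<k$, exceeding this level by a fixed amount costs one more full power of $p$. For small ratios we obtain the sharp exponent in \eqref{eq:hoeffding}: the coefficient $t$ is replaced by $\ln\frac1{1-t}$.

\begin{corollary}\label{cor:hoeffding}
Fix $0<t\le1/2$ and $0<\sigma<\ln\frac1{1-t}$. There is a constant $C$ such that, for $m\ge C$ and $n\ge Cm$, every U-statistic of order $m$ with kernel in $[0,1]$ and mean $p$ satisfies
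\[
P(U\ge t)\le(Cp)^{\sigma n/m}.
\]
This fails for every $\sigma>\ln\frac1{1-t}$.
\end{corollary}

\begin{proof}
Take $j=\lfloor\sigma n/m\rfloor$. As $m$ and $n/m$ tend to infinity,
\[
u_j\to1-e^{-\sigma}<t,\qquad (j+1)a\to\sigma<1,\qquad E[N_j]/m\to(\ln2)/\sigma>1 .
\]
The last limit gives $\varepsilon_j\to0$. So Theorem \ref{thm:tail} applies with $g$ fixed and $c_j$ bounded. For the converse, use \eqref{eq:nn} with $j=\lfloor\sigma'n/m\rfloor$, where $\ln\frac1{1-t}<\sigma'<\sigma$, and let $p\to0$.
\end{proof}

\subsection{Generalization error bound}

We can now state the main result. Recall $k$ and $\Phi_M$ from \eqref{eq:k} and \eqref{eq:Phi}. For large $n$ we have $\Phi_\infty(p)=p^k$.

\begin{theorem}[Worst-case error of subagging]\label{thm:main}
For every $\alpha\in(0,1)$ there are positive constants $C,c,n_0$ such that the following holds for $n\ge n_0$, under either resampling scheme.
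\begin{enumerate}
\item[(a)] If $M\le e^{cn}$ or $M=\infty$, then for every base learner, distribution, test point and target label,
\[
\err_M\le C\,\Phi_M(p).
\]
\item[(b)] For every $p$ and $M$, the nearest neighbor rule of Section \ref{sec:nn} has $\err_M\ge\Phi_M(p)$.
\item[(c)] For every base learner and every finite $M$, $\ \err_M\le C(p^k+pe^{-cM})$.
\end{enumerate}
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}
\item By (a) and (b), the subagged error of any learner is at most $C$ times that of a nearest neighbor rule with the same base error.
\item Let $\alpha<1/2$, so that $k\ge2$. By (c), $M=O(\ln(1/p))$ resamples suffice for an error of order $p^k$. By (b) this many are necessary, because $\Phi_M(p)\ge p\alpha^M$.
\end{enumerate}
\end{remark}

Next we integrate over the test point. Let $\eta(x)=P(Y=1\mid X=x)$, let $L$ denote the risk, and let $L^*$ be the Bayes risk. Write $p(x)$ for the probability that one member disagrees with the Bayes classifier at $x$. The excess risk of one member is then $E[\,|2\eta(X)-1|\,p(X)]$.

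\begin{corollary}\label{cor:risk}
Under the conditions of Theorem \ref{thm:main}(a),
\[
E[L(F_M)]-L^*\le C\,E\big[\,|2\eta(X)-1|\,\Phi_M(p(X))\big].
\]
In the example of Section \ref{sec:nn} with $p<1/2$, the reverse inequality holds with $C=1$.
\end{corollary}

\begin{proof}
The excess risk is the integral of $|2\eta-1|$ times the probability of disagreeing with the Bayes classifier. Apply Theorem \ref{thm:main} at each $x$.
\end{proof}

One can also choose the subsamples by a design, independently of the data. Away from the jumps of $k(\alpha)$, no design improves the exponent. A design can, however, reach it with a bounded number of members.

\begin{corollary}\label{cor:design}\hfill
\begin{enumerate}
\item[(a)] For every design of $\lceil\alpha n\rceil$-subsets with $n\ge k$, the nearest neighbor committee errs with probability at least $\big(1-2(1-\alpha)^k\big)p^k$.
\item[(b)] Form $n_0$ disjoint blocks of $\lfloor n/n_0\rfloor$ observations, and fit any learner to each union of $\lceil\alpha n_0\rceil$ blocks. If one member errs with probability $p$, this committee errs with probability at most $Cp^k$. Its size depends only on $\alpha$.
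\end{enumerate}
\end{corollary}

\begin{proof}
(a) The indices of the $k$ nearest neighbors form a uniform $k$-subset, independent of the labels. The fraction of members meeting this subset has mean $u_k$. It is therefore at least $1/2$ with probability at least $2u_k-1$. (b) Regard each block as one observation and apply Theorem \ref{thm:main}(a) with $M=\infty$.
\end{proof}

\section{Illustration}

Table \ref{tab} compares $k(\alpha)$ with the exponent $\lceil\lfloor1/\alpha\rfloor/2\rceil$ of a vote over $\lfloor1/\alpha\rfloor$ disjoint subsamples. As $\alpha\to0$, the ratio of the two exponents tends to $2\ln2\approx1.39$. Overlapping subsamples thus give a strictly better worst-case guarantee than a partition of the data.

\begin{table}[h]
\centering
\caption{The power of $p$ guaranteed for every base learner. Ties count as errors.}\label{tab}
\begin{tabular}{lcccccccc}
\toprule
Ratio $\alpha$ & 0.7&0.5&0.4&0.3&0.25&0.2&0.1&0.05\\
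\midrule
Disjoint subsamples &1&1&1&2&2&3&5&10\\
Subagging, $k(\alpha)$ &1&1&2&2&3&4&7&14\\
\bottomrule
\end{tabular}
\end{table}

For $\alpha\ge1/2$ the worst-case error lies between $p/2$ and $2p$ for every $M$. This range includes Breiman's bagging and the default $\alpha=0.7$ of \citet{qh}. Any larger gain in that range must come from special properties of the learner or the distribution. Lowering $\alpha$ raises the exponent, although it may also raise $p$, since each member sees fewer observations.

\section{Discussion}

We have found the worst-case error of a subagged vote as a function of the base error, the ratio and the committee size. The result is pointwise, so it does not say that voting repairs a learner that is usually wrong at a given point. The constants are large, and they deteriorate as $\alpha$ approaches a jump of $k(\alpha)$ from below. The restriction $M\le e^{cn}$ comes only from the term $\varepsilon_j$.

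Two questions remain. The first is the exact worst case for moderate $p$, where a constant factor matters. The second concerns voting thresholds above $1/2$, as in stability selection. Lemma \ref{lem:linear} applies at every threshold and leaves only a problem about weighted sums of inclusion indicators.

\appendix

\section*{Appendix A. Lemma \ref{lem:linear} proof}

Step 1 is a weighted form of the duality between fractional matchings and covers \citep[see][]{alon}. Step 4 is a pointwise form of the chain-rule argument behind Shearer-type inequalities \citep[see][]{readk}.

\begin{proof}
Let $\mathcal E=\{U\ge u+g\}$, and assume $P(\mathcal E)>0$. In Steps 1--3 we fix a data set in $\mathcal E$.

\emph{Step 1: a law with small marginals.} Let $\mathcal N$ be the compact convex set of probability distributions $\nu$ on subsets of $[n]$ that satisfy
\[
g\,\nu(S)\le\pi(S)h_S\quad\text{for all }S.
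\]
Write $\nu_i=\nu(\{S:i\in S\})$. Let $w$ be a probability vector on $[n]$. The sets with $w(S)\le\beta$ carry mass at least $U-u\ge g$ under the measure $\pi(S)h_S$. Restricting the measure to these sets and normalizing gives $\nu\in\mathcal N$ with $\sum_iw_i\nu_i\le\beta$. By the minimax theorem, a single $\nu\in\mathcal N$ has $\nu_i\le\beta$ for all $i$.

\emph{Step 2: the marginals are close to $a$.} Since $\nu\le\pi/g$, Jensen's inequality and \eqref{eq:na} give
\[
\sum_i\big[\nu_iw_i-a(e^{w_i}-1)\big]\le\ln(1/g)
\]
for every $w$ of constant sign. Take $w_i=\ln(\nu_i/a)$ on $\{i:\nu_i>a\}$ and $w_i=0$ elsewhere. Do the same for $\{i:\nu_i<a\}$, passing to a limit if $\nu_i=0$. Adding the two results gives
\[
\sum_i\big[\nu_i\ln(\nu_i/a)-\nu_i+a\big]\le2\ln(1/g).
\]
As a function of $\nu_i$, the summand vanishes to first order at $a$ and has second derivative at least $1/\beta$ on $(0,\beta]$. Hence
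\begin{equation}\label{eq:level1}
\sum_i(\nu_i-a)^2\le4\beta\ln(1/g).
\end{equation}

\emph{Step 3: a pointwise inequality.} Put $d=\beta-a>0$ and $d_i=\beta-\nu_i\ge0$. Minimizing over $\ell_i\in\mathbb R$ shows that
\[
d_i\ell_i+d(e^{-\ell_i}-1)\ge-\big(d_i\ln(d_i/d)-d_i+d\big)\ge-\frac{(\nu_i-a)^2}{d}.
\]
Together with Jensen's inequality and \eqref{eq:level1}, this gives, for every $\ell\in\mathbb R^n$,
\begin{equation}\label{eq:pointwise}
\sum_S\pi(S)h_Se^{-\ell(S)}\ge g\exp\Big(-\sum_i\nu_i\ell_i\Big)
\ge g^{c}\exp\Big(-\beta\sum_i\ell_i-d\sum_i(e^{-\ell_i}-1)\Big).
\end{equation}
The two outer expressions do not involve $\nu$, so no measurable selection is needed.

\emph{Step 4: change of measure.} Let $G_i(W_1,\dots,W_i)$ be the integral of $I(\mathcal E)$ over $W_{i+1},\dots,W_n$. Put $r_i=G_i/G_{i-1}$, with $r_i=1$ if $G_{i-1}=0$. Then $r_i$ depends on $W_1,\dots,W_i$ and integrates to one over $W_i$. Almost surely on $\mathcal E$, all $r_i$ are positive and $\prod_ir_i=1/P(\mathcal E)$.

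For any nonnegative function $h$ of $(W_i)_{i\in S}$, we therefore have
\begin{equation}\label{eq:hybrid}
E\Big[h\prod_{i\in S}r_i^{-1}\;\Big|\;\mathcal E\Big]
=E\Big[I(\mathcal E)\,h\prod_{i\notin S}r_i\Big]
\le E\Big[h\prod_{i\notin S}r_i\Big]=E[h].
\end{equation}
For the last equality, integrate out the coordinates outside $S$ in decreasing order of index. The case $S=\{i\}$, $h=1$ gives $E[r_i^{-1}\mid\mathcal E]\le1$.

Now set $\ell_i=\ln r_i$ in \eqref{eq:pointwise} and take expectations given $\mathcal E$. By \eqref{eq:hybrid} and Jensen's inequality,
\[
p\ge g^cP(\mathcal E)^\beta\,E\Big[\exp\Big(-d\sum_i(r_i^{-1}-1)\Big)\,\Big|\,\mathcal E\Big]\ge g^cP(\mathcal E)^\beta .\qedhere
\]
\end{proof}

\section*{Appendix B. Theorem \ref{thm:matching} proof}

In this appendix and the next, $\alpha=\alpha_s$ and $q=1-\alpha$, so that $q^s=1/2$. Call $s+1$ families \emph{dependent} if they have no pairwise disjoint representatives. We construct a set $K\subset[0,1]^{s+1}$ with three properties.
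\begin{itemize}
\item[(K1)] $K$ contains every nonzero vector in $\{0,1\}^{s+1}$.
\item[(K2)] Let $0\le y_i\le x_i\le1$. Suppose that, for each $i$, replacing the $i$-th coordinate of $x$ by $y_i$ gives a point of $K$. Then $qx+\alpha y\in K$.
\item[(K3)] Every point of $K$ has a coordinate that is at least $1/2$.
\end{itemize}

Given such a set, we claim that $z_i=1-\mu_\alpha(\mathcal F_i)$ defines a point of $K$ whenever the families are increasing and dependent. The theorem then follows from (K3).

We prove the claim by induction on $n$. For $n=0$ one of the families is empty, and (K1) applies. For $n\ge1$ put
\[
\mathcal F_i^0=\{S\subset[n-1]:S\in\mathcal F_i\},\qquad \mathcal F_i^1=\{S\subset[n-1]:S\cup\{n\}\in\mathcal F_i\}.
\]
Let $x_i=1-\mu_\alpha(\mathcal F_i^0)$ and $y_i=1-\mu_\alpha(\mathcal F_i^1)$. Then $y_i\le x_i$ and $z=qx+\alpha y$. For each $i$, the family $\mathcal F_i^1$ and the families $\mathcal F_l^0$, $l\ne i$, are dependent. So the induction hypothesis and (K2) give $z\in K$.

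It remains to construct $K$.

\subsection*{The case $s=1$}

Here $\alpha=1/2$. Take $K=\{z:z_1+z_2\ge1\}$. Property (K2) follows by averaging its two hypotheses, and the other two properties are clear.

\subsection*{The case $s=2$}

We give a separate weight to the extreme family, as in the inequality of \citet{frankl} for nested families. Put $\rho=\sqrt2-1$. We will use the identities
\[
\rho=1-2\alpha,\qquad q=\rho+\alpha,\qquad \alpha=\rho q,\qquad \rho^2=2\alpha^2=1-2\rho .
\]
Let $G(t)=\min\{q(1-t),\,\frac12-\rho t\}$. This function has slope $-\rho$ for $t<q$ and slope $-q$ for $t>q$, and $G(q)=\alpha q$. Let $K$ consist of the points that satisfy
\begin{equation}\label{eq:K2}
\alpha(z_1+z_2)\ge G(z_3)
\end{equation}
when the coordinates are ordered so that $z_3$ is largest. Since $G(t)+\alpha t$ is decreasing, a point lies in $K$ as soon as \eqref{eq:K2} holds for some ordering.

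Property (K1) holds because $G(1)=0$. If all coordinates are below $1/2$, then $\alpha(z_1+z_2)+\rho z_3<1/2$ and \eqref{eq:K2} fails. This proves (K3).

For (K2), order the indices so that $x_1\le x_2\le x_3$, and put $z=qx+\alpha y$. The first two hypotheses are
\begin{equation}\label{eq:H}
\alpha(y_1+x_2)\ge G(x_3),\qquad\alpha(x_1+y_2)\ge G(x_3).
\end{equation}

\emph{Suppose $y_3\ge x_2$.} The third hypothesis is $\alpha(x_1+x_2)\ge G(y_3)$. We have
\[
z_1+z_2=\rho(x_1+x_2)+\alpha(y_1+x_2)+\alpha(x_1+y_2).
\]
With $d=x_3-y_3$, the slopes of $G$ give
\[
\alpha(z_1+z_2)\ge\rho G(y_3)+2\alpha G(x_3)\ge\rho\big(G(z_3)+\rho qd\big)+2\alpha\big(G(z_3)-q\alpha d\big)=G(z_3).
\]

\emph{Suppose $y_3<x_2$.} The third hypothesis is $\alpha(x_1+y_3)\ge G(x_2)$. It suffices to show that $D=\alpha(z_1+z_2)+\rho z_3-\frac12$ is nonnegative. Put $\sigma=q-x_2$ and $\tau=x_3-q$, so that $\sigma+\tau\ge0$. Then
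\begin{align*}
D&=\alpha^2(x_1+y_2)+\rho\alpha(x_1+y_3)+\alpha^2y_1+\alpha qx_2+\alpha x_3-\tfrac12\\
&\ge-\alpha\max(q\tau,\rho\tau)+\rho\min(q\sigma,\rho\sigma)+\alpha^2y_1-\alpha q\sigma+\alpha\tau .
\end{align*}
By \eqref{eq:H}, we also have $\alpha y_1\ge\alpha\sigma-\max(q\tau,\rho\tau)$. There are three cases.
\begin{itemize}
\item If $\sigma\le0$, use $y_1\ge0$. This gives $D\ge\alpha^2(\sigma+\tau)\ge0$.
\item If $\sigma,\tau\ge0$, use $\alpha^2y_1\ge\rho\alpha^2y_1\ge\rho\alpha(\alpha\sigma-q\tau)$. This gives $D\ge(\rho^2+\rho\alpha^2-\alpha q)\sigma=0$.
\item If $\tau\le0$, use $\alpha^2y_1\ge\alpha(\alpha\sigma-\rho\tau)$. This gives $D\ge\alpha\rho^2(\sigma+\tau)\ge0$.
\end{itemize}

\subsection*{The case $s\ge3$}

Put
\[
\lambda=\frac{\ln2}{s},\qquad\kappa=\frac1{s+1},\qquad V=\frac\kappa\lambda=\frac{1-\kappa}{\ln2}.
\]
Then $q=e^{-\lambda}$, $\lambda\le0.23105$, $\alpha\le0.2063$ and $V\ge1.082$. Define
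\[
Z(v)=\begin{cases}v/e,&0\le v\le1,\\ e^{-1/v},&v\ge1.\end{cases}
\]
This function is increasing, concave and continuously differentiable. Let
\[
K=\Big\{z:\sum_{i=1}^{s+1}Z^{-1}(qz_i)\ge\frac1\lambda\Big\}.
\]
Property (K1) holds because $Z^{-1}(q)=1/\lambda$. Property (K3) holds because $Z^{-1}(q/2)=V$ and $(s+1)V=1/\lambda$. For (K2) we need the following lemma.

\begin{lemma}\label{lem:line}
Fix $\delta>0$, and define $N(v)$ for $v\ge0$ by $Z(N(v))=qZ(v)+\alpha Z((v-\delta)_+)$. There is $\theta\in[0,1]$ such that, for all $v\ge0$,
\begin{equation}\label{eq:line}
\gamma(v):=\frac{v-N(v)}{\lambda\delta}\le\theta N(v)+(1-\theta)V .
\end{equation}
\end{lemma}

Given $x$ and $y$ as in (K2), put $v_i=Z^{-1}(qx_i)$ and $\delta=\sum_iv_i-1/\lambda$. The hypotheses give $\delta\ge0$ and $Z^{-1}(qy_i)\ge(v_i-\delta)_+$. If $\delta=0$, then $y=x$ and we are done. Otherwise, summing \eqref{eq:line} over the $v_i$ gives
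\[
\frac1\lambda+\delta-\sum_iN(v_i)\le\lambda\delta\theta\sum_iN(v_i)+(1-\theta)\delta .
\]
This rearranges to $\sum_iN(v_i)\ge1/\lambda$. Since $Z^{-1}\big(q(qx_i+\alpha y_i)\big)\ge N(v_i)$, property (K2) follows. \qed

\section*{Appendix C. Lemma \ref{lem:line} proof}

\begin{proof}
Write $N=N(v)$, $\gamma=\gamma(v)$ and $w=(v-\delta)_+$. The function $N$ is continuous and increasing, and $w\le N\le v$.

\emph{Step 1: two estimates for $N\ge1$.} Define $t$ by $1/N-1/v=\lambda(1-t)$. The definition of $N$ gives $t\in[0,1]$ and
\[
\frac{Z(w)}{Z(v)}=\frac{e^{\lambda t}-1}{e^\lambda-1}=e^{-\lambda(1-t)/2}\,\frac{\sinh(\lambda t/2)}{\sinh(\lambda/2)}\le t\,e^{-(1/N-1/v)/2}.
\]
Also $\gamma=(1-t)vN/\delta$, so $\delta(N-\gamma)\ge N(tv-w)$. Concavity gives $Z(w)/Z(v)\ge w/v$. Hence
\begin{equation}\label{eq:gN}
\gamma\le N\qquad\text{if }N\ge1 .
\end{equation}
If moreover $w\le1$, then $Z(w)=w/e$. With $\xi=1-\frac12(1/N+1/v)$ we get $tv\ge wve^{-\xi}$, and so
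\begin{equation}\label{eq:gain}
\delta(N-\gamma)\ge w\Big[\frac{v-N}2+Nv\,(e^{-\xi}-1+\xi)\Big].
\end{equation}

\emph{Step 2: the choice of $\theta$.} Let $v_*$ satisfy $N(v_*)=1$. On $[0,v_*]$ we have $N=e\,(qZ(v)+\alpha Z(w))$, which is concave on each side of $v=\delta$. Inequality \eqref{eq:line} says that $N$ lies above an affine function of $v$. For any $\theta\in[0,1]$ it holds at $v=0$, and by \eqref{eq:gN} it holds whenever $1\le N\le V$.

If $\delta\ge1/(1-\lambda)$, then $\delta\ge v_*$. Take $\theta=1$. Concavity covers $[0,v_*]$ and \eqref{eq:gN} covers the rest.

From now on let $\delta<1/(1-\lambda)$, so that $\delta<v_*$ and $\delta<1.31$. Choose $\theta$ to give equality in \eqref{eq:line} at $v=\delta$, that is,
\[
1-\theta=\frac{\gamma(\delta)-N(\delta)}{V-N(\delta)}.
\]
Step 3 shows that $\theta\in[0,1]$. Concavity then proves \eqref{eq:line} whenever $N\le V$.

\emph{Step 3: bounds on $R=\delta(1-\theta)$.} First let $\delta\le1$. Then $N(\delta)=q\delta$ and $\gamma(\delta)=\alpha/\lambda\in[q,1]$. So $\theta\in(0,1]$, and
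\[
\frac{1-\theta}\theta=\frac{(s+1)\alpha}{1-(s+1)\alpha}\Big(1-\frac{\lambda\delta}{e^\lambda-1}\Big).
\]
The quantity $(s+1)\alpha=(\ln2+\lambda)(1-e^{-\lambda})/\lambda$ increases with $\lambda$, since its logarithmic derivative is at least $1/(\ln2+\lambda)-1/2$. In particular $(s+1)\alpha\le0.8252$. The second factor also increases with $\lambda$. Thus $s=3$ is the worst case, and
\[
R\le\delta\,\frac{0.8929-0.7937\delta}{1.082-0.7937\delta}.
\]
The right side is concave on $[0,1]$. Its maximum is $(\sqrt{1.082}-\sqrt{0.1891})^2/0.7937<0.462$, attained near $\delta=0.79$. For $\delta\le0.5$ it is at most $0.3621$.

Next let $\delta>1$, and put $x=\lambda-1+1/\delta\in(0,\lambda)$. Then $N(\delta)=e^{-x}$, and
\[
0\le\gamma(\delta)-N(\delta)=\frac{1-(1+x)e^{-x}}\lambda\le\frac{x}{2\lambda}(1-e^{-x}).
\]
It follows that
\[
0\le1-\theta\le\frac x{2\lambda}\cdot\frac{\alpha}{V-1+\alpha}\le0.358\,\frac x\lambda,
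\qquad R\le0.358\Big(\delta-\frac{\delta-1}\lambda\Big).
\]
So $R\le0.358$, and $R\le0.21$ if $\delta\ge1.125$. In summary,
\begin{equation}\label{eq:R}
\begin{array}{c|cccc}
\delta&(0,0.5]&(0.5,1]&(1,1.125]&(1.125,1.31)\\\hline
\sqrt R\le&0.602&0.680&0.599&0.459
\end{array}
\end{equation}

\emph{Step 4: reductions for $N>V$.} On $[1,\infty)$ we have $Z'=Z\ln^2Z$, which is a convex function of $Z\ge1/e$. For $v\ge1+\delta$ this gives
\[
Z'(N)N'=qZ'(v)+\alpha Z'(w)\ge Z'(N).
\]
So on that range $\gamma$ is nonincreasing, while the right side of \eqref{eq:line} is nondecreasing. We may therefore assume $w=v-\delta\in(0,1]$. We may also assume $\gamma>V$, that is, $v-N>\kappa\delta$.

Since $-Z''/Z'\le1$ away from $v=1$, and $Z$ is concave,
\[
Z'(v)(v-N)\le Z(v)-Z(N)=\alpha\big(Z(v)-Z(w)\big)\le\alpha Z'(v)(e^\delta-1).
\]
Hence $0.8252\,(e^\delta-1)/\delta>1$, which forces $\delta>0.37$.

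Concavity also gives $N\le qv+\alpha w$. Therefore $v+N\le2+(1+q)/(1-\lambda)\le4.34$, and $0\le\xi\le1-2/(v+N)\le0.54$. On this range $e^{-\xi}-1+\xi\ge0.42\,\xi^2$. The arithmetic-geometric mean inequality gives $Nv\xi^2\ge(N-1)(v-1)$. So \eqref{eq:gain} becomes
\begin{equation}\label{eq:gain2}
\delta(N-\gamma)\ge w\Big[(v-N)\big(\tfrac12+0.42(N-1)\big)+0.42(N-1)^2\Big].
\end{equation}

\emph{Step 5: conclusion.} Put $b=N-V>0$. In \eqref{eq:gain2} use $v-N>\kappa\delta$, $V\ge1.082$ and $(N-1)^2\ge0.84(N-1)-0.1764$. This gives $w\ge b+H$, and the bracket is at least $A_0+A_1b$, where
\begin{gather*}
H=(1-\kappa)\Big(\frac1{\ln2}-\delta\Big),\qquad A_1=0.3528+0.42\,\kappa\delta,\\
A_0=0.534\,\kappa\delta+0.3528\Big(\frac{1-\kappa}{\ln2}-1\Big)-0.0741 .
\end{gather*}
These three functions are affine in $\kappa$ and in $\delta$ separately. They are positive at the corners of $[0,\frac14]\times[0.37,1.31]$, and hence on the whole rectangle. By the Cauchy--Schwarz inequality,
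\[
\delta(N-\gamma)\ge(b+H)(A_0+A_1b)\ge b\,f(\kappa,\delta)^2,\qquad f=\sqrt{A_0}+\sqrt{A_1H}.
\]
The function $f$ is concave in each variable separately, so its minimum on any subrectangle is attained at a corner. Its values, rounded down, are
\[
\begin{array}{c|ccccc}
\delta&0.37&0.5&1&1.125&1.31\\\hline
\kappa=0&0.901&0.863&0.681&0.621&0.502\\
\kappa=1/4&0.626&0.682&0.687&0.659&0.581
\end{array}
\]
On each of the four intervals, comparison with \eqref{eq:R} gives $f\ge\sqrt R$. Thus $N-\gamma\ge(1-\theta)(N-V)$, which is \eqref{eq:line}.
\end{proof}

\section*{Appendix D. Lemma \ref{lem:transfer} proof}

Passing between product measures and sets of fixed size through shadows is a standard device \citep[see][]{ekl}. We use the Kruskal--Katona theorem in the form of \citet[Problem 13.31]{lovasz}: if a family has $\binom x{r'}$ sets of size $r'$, with $x\ge r'$ real, then for $r\le r'$ its members have at least $\binom xr$ distinct subsets of size $r$.

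\begin{proof}
Let $\mathcal A=\{S:w(S)\le w([n])/(j+1)\}$, and let $\mathcal A_r$ consist of its members of size $r$. The complement of $\mathcal A$ is increasing, excludes $\emptyset$, and has no $j+1$ pairwise disjoint members. Theorem \ref{thm:matching} gives $\mu_{\alpha_j}(\mathcal A)\ge1/2$.

Fix $r\le n-j$ and put $\zeta=|\mathcal A_r|/\binom{n-j}r$. We claim that $\zeta\ge1-2P(N_j<r)$. We may assume $\zeta<1$, so $r\ge1$. Suppose $r'\ge r$ and $\mathcal A_{r'}\neq\emptyset$, and write $|\mathcal A_{r'}|=\binom x{r'}$ with $x\ge r'$. Then $\binom xr\le|\mathcal A_r|$, so $x<n-j$ and
\[
\frac{|\mathcal A_{r'}|}{\binom{n-j}{r'}}=\prod_{i=0}^{r'-1}\frac{x-i}{n-j-i}\le\frac{\binom xr}{\binom{n-j}r}\le\zeta .
\]
Summing over $r'$ gives
\[
\tfrac12\le\mu_{\alpha_j}(\mathcal A)\le P(N_j<r)+\zeta(1-\alpha_j)^j=P(N_j<r)+\zeta/2,
\]
which proves the claim. Consequently
\[
P(S\in\mathcal A\mid|S|=r)\ge\binom{n-j}r\Big/\binom nr-2P(N_j<r).
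\]
This also holds trivially for $r>n-j$. Averaging over $|S|$ gives $P(S\in\mathcal A)\ge1-u_j-\varepsilon_j$.
\end{proof}

\section*{Appendix E. Theorem \ref{thm:main} proof}

\begin{proof}
Part (b) is \eqref{eq:nn}. Below, $n$ is large and the positive constants $C,c,c'$ depend only on $\alpha$. Since $u_k\ge1/2$, we have $B_M(u_k)\ge1/2$ and $p^k\le2\Phi_M(p)$.

If $k=1$, Markov's inequality gives $\err_M\le2p$, which proves (a) and (c). Assume $k\ge2$.

For $1\le j<k$ we have $\alpha<\alpha_j\le1/(j+1)$. So $u_j$ is bounded away from $1/2$, the constant $c_j$ of Theorem \ref{thm:tail} is bounded, and $\varepsilon_j\le e^{-cn}$. Put $t_0=u_1$. For $1\le j<k$, let $t_j$ be the midpoint of $u_j$ and $\min(u_{j+1},1/2)$. Its distance to both endpoints is bounded below. Markov's inequality for $j=0$ and Theorem \ref{thm:tail} for $j\ge1$ give
\begin{equation}\label{eq:steps}
P(U>t_j)\le Cp^{j+1},\qquad0\le j<k .
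\end{equation}
Since $t_{k-1}<1/2$, this proves (a) for $M=\infty$. The case $M=1$ is immediate from $\err_1=p$. Assume $2\le M<\infty$.

Comparing binomial probabilities term by term gives
\begin{align}
B_M(u')&\le(u'/u)^MB_M(u)&&(0<u\le u'\le1),\label{eq:B1}\\
B_M(u)&\le\Big(\frac{u(1-u)}{u'(1-u')}\Big)^{M/2}B_M(u')&&(0\le u\le u'\le\tfrac12,\ u'>0).\label{eq:B2}
\end{align}
With $u'=1/2$, \eqref{eq:B2} shows that $B_M(U)\le CUe^{-cM}$ on $\{U\le t_{k-1}\}$. Together with \eqref{eq:steps}, this proves (c).

For (a), let $M\le e^{cn}$, so that $\varepsilon_j\le1/M$. We split $E[B_M(U)]$ according to the value of $U$.
\begin{itemize}
\item On $\{U\le t_0\}$, \eqref{eq:B2} gives $B_M(U)\le(2U/u_1)B_M(u_1)$. This part contributes at most $CpB_M(u_1)$.
\item On $\{t_{j-1}<U\le u_j+2/M\}$, with $1\le j<k$, \eqref{eq:B1} and monotonicity give $B_M(U)\le e^{2/\alpha}B_M(u_j)$. By \eqref{eq:steps}, this part contributes at most $Cp^jB_M(u_j)$.
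\item On $\{u_j+2/M<U\le t_j\}$, with $1\le j<k$, \eqref{eq:B2} gives $B_M(U)\le e^{-c'M}B_M(u_{j+1})$. Theorem \ref{thm:tail} with $g=1/M$ bounds the probability of this event by $(pM^{c_j})^{j+1}$. The exponential absorbs the power of $M$, so this part contributes at most $Cp^{j+1}B_M(u_{j+1})$.
\item The event $\{U>t_{k-1}\}$ contributes at most $Cp^k$, by \eqref{eq:steps}.
\end{itemize}
These $2k$ events cover all values of $U$, and each contributes at most $C\Phi_M(p)$.
\end{proof}

\end{document}
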